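# Storage lower bounds for fully distributed PageRank computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Dai and Freris computes PageRank exponentially fast with random page activations, outgoing links only, and two scalars per page. This note asks what can be done with one scalar. For $N$ pages and $T$ uniformly random activations we show: 1) with affine updates and outputs, varying arbitrarily over time, the optimal worst-case (weighted) mean square error per page has order $N/(N+T)$; 2) if the stored value is the estimate, and the updates have bounded $s$-th derivatives and connected level sets, the error is at least $T^{-(s+1)/(s-1)}$, up to logarithmic factors, on a strongly connected network of $O(\log T)$ pages; 3) if the stored value is the estimate, no finite set of polynomial updates and initial values gives convergence on every network, however the updates are scheduled. An example shows that the level set condition in 2) cannot be dropped.

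## I. Problem Statement

Consider a network of $N$ pages in which page $k$ links to a nonempty set $\mathcal N_k$ of $N_k$ pages. The hyperlink matrix has $A_{j,k}=1/N_k$ for $j\in\mathcal N_k$ and zeros elsewhere. Fix $\alpha\in(0,1)$ and let $B=I-\alpha A$.

**Definition 1 (Scaled PageRank [1]).** The vector $x^*$ is the unique solution of $Bx^*=(1-\alpha)\mathbf 1$. Its entries are at least $1-\alpha$ and sum to $N$.

Early randomized distributed methods for this problem [2], [3] are of Stochastic Approximation (SA) type and converge at a polynomial rate. When incoming links may be used, storing the estimate alone is enough for an exponential rate [4]. Dai and Freris [1] reached an exponential rate with outgoing links only, by storing a residual next to each estimate. Since $\|B^{-1}\|\le\sqrt N/(1-\alpha)$, their bound has the form $\mathrm{poly}(N)\,e^{-T/\mathrm{poly}(N)}$. The later method of Suzuki and Ishii [5] needs less communication, but it also keeps two scalars. We ask whether the second one is necessary.

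**Definition 2 (One-scalar algorithm).** Page $k$ stores one real number $z_k$. Let $S_k=\{k\}\cup\mathcal N_k$, listed with $k$ first.

1. At each step $t=0,\dots,T-1$, one page is activated, independently of the past. It is page $k$ with probability $p_{t,k}$, which does not depend on the links.
2. The activated page replaces $z_{S_k}$ by its image under an *update map*.
3. At the end, page $k$ computes its estimate $x_{T,k}$ from $z_{S_k}$ by an *output map*.

The initial value and the maps of page $k$ may depend arbitrarily on $t,T,N,\alpha,k$ and $\mathcal N_k$, but not on the links of other pages. The algorithm is *direct* if the estimate is $z_k$ itself.

The pages are thus given labels, a global clock and the network size, none of which [1] needs. Some restriction on the maps is unavoidable, since one real number can encode many [6]. We study two classes.

**Definition 3.** An algorithm is *affine* if its update and output maps are affine. For an integer $s\ge2$, it is *$(s,L)$-smooth* if its update maps are $C^s$ and their partial derivatives of order exactly $s$ are bounded by $L$. It is *non-folding* if, under each update map, the preimage of every point is connected or empty.

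Injective maps and affine maps are non-folding, and affine maps have $L=0$.

The closest earlier results concern other problems. Olshevsky and Tsitsiklis [6] proved a quadratic time bound for smooth, time-invariant averaging with one scalar per node. In distributed optimization, Qu and Li [7] excluded exponential rates for a class of single-state schemes with convergent step sizes. Sundararajan, Van Scoy and Lessard [8, Cor. 6] excluded convergence for linear time-invariant single-state schemes.

Like these works, we start from the observation that the solution must be nearly a fixed point. However, our maps may change at every step, so there is no limiting iteration to examine. Statistical lower bounds for SA do not apply either, because [1] converges exponentially under the same activations. We know of no earlier storage lower bound for the model of [1].

The main findings are:

1. For affine one-scalar algorithms, the SA rate $N/(N+T)$ is optimal. Non-uniform sampling with $p_{t,k}\le1/16$ does not help (Propositions 3 and 6).
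2. For direct, non-folding, $(s,L)$-smooth algorithms with uniform sampling, no bound $\mathrm{poly}(N)\,T^{-a}$ with $a>(s+1)/(s-1)$ is possible. Folding escapes this limit (Propositions 5 and 7).
3. For direct algorithms, switching among finitely many polynomial maps cannot replace the residual (Proposition 8).

## II. The lower bounds

Below, $e_k$ is the $k$-th unit vector, $\|\cdot\|$ is the Euclidean or operator norm, and $x^*(G)$ is the scaled PageRank vector of the network $G$.

### A. Problem Reformulation

In both proofs the estimates will follow a recursion
$$x_{t+1}=x_t+f_{t,k}(x_t),$$
where $k$ is the activated page. Let $g_t(x)$ be the expectation of $x_T$ when the recursion is started from $x$ at time $t$. The next proposition says that the randomness of an activation survives in the output unless later updates are strong enough to erase it.

**Proposition 1.** Write $x_r^{(k)}=x_r+f_{r,k}(x_r)$. Then
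$$\mathbb E\|x_T-x^*\|^2\ge\sum_{r<T}\sum_{k<k'}p_{r,k}\,p_{r,k'}\,\mathbb E\big\|g_{r+1}(x_r^{(k)})-g_{r+1}(x_r^{(k')})\big\|^2.\tag{1}$$
Suppose also that, for $r\ge t$, the map $f_{r,k}$ is $\gamma_{r,k}$-Lipschitz on a set containing all trajectories started from $x$ or $x'$ at time $t$. If $\sum_{r\ge t}\sum_kp_{r,k}\gamma_{r,k}\le1/4$, then
$$\|g_t(x)-g_t(x')\|\ge\tfrac12\|x-x'\|.\tag{2}$$

*Proof.* The sequence $g_r(x_r)$ is a martingale ending at $x_T$. The right side of (1) is the sum of the variances of its increments, so it equals the variance of $x_T$.

For (2), run both trajectories with the same activations and let $d_r$ be their difference. Then $\mathbb E\|d_{r+1}-d_r\|\le(\sum_kp_{r,k}\gamma_{r,k})\,\mathbb E\|d_r\|$. Iterating gives $\mathbb E\|d_T-d_t\|\le(e^{1/4}-1)\|d_t\|\le\frac12\|d_t\|$. ∎

The plan is to argue backwards from time $T$. If all later updates are weak, the present update must almost fix the solution. A page does not know who links to it, so the update must almost fix many possible solutions, and it is therefore weak too. At time $0$ this gives a contradiction.

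### B. Affine updates

Fix a block of eight pages with no links to or from the rest of the network. Its PageRank values and its dynamics do not depend on the other links. In this subsection, vectors are restricted to the block until the last step of the proof.

Let $\mathcal F$ be the family of networks on the block in which every page has one outgoing link and reaches a cycle of length two in at most two steps. The number of steps is the *depth* of the page. Note that $|\mathcal F|\le7^8$.

For $G\in\mathcal F$, the output maps take the form $x=R_Gz+b_G$. Adding $\delta z_k$ to the output of every page $k$ replaces $R_G$ by $R_G+\delta I$. The error is continuous in $\delta$, so we may assume that every $R_G$ is invertible. We put $x_t=R_Gz_t+b_G$ at all times. The increments $f^G_{t,k}$ are then affine, and we denote their linear parts by $D^G_{t,k}$.

Call a set $W$ of pages *closed* if no link leaves it. Then $R_G$ is block triangular, so $z_W$ and $x_W$ determine each other through the links of $W$ alone. Consequently:

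(L) If $W$ is closed and contains $k$ and $u$, then the $u$-th entry of $f^G_{t,k}(x)$ is an affine function of $x_W$ that depends on $G$ only through the links of the pages in $W$.

Let $\kappa=\alpha(1-\alpha)$.

**Proposition 2.** Let $m^G$, for $G\in\mathcal F$, be vectors with $\|m^G-x^*(G)\|\le\kappa/10$. For every $t$ and every $k$ in the block,
$$\max_G\|D^G_{t,k}\|\le\frac{32}{\kappa}\max_G\|f^G_{t,k}(m^G)\|.\tag{3}$$
Moreover, $\|x_0-x^*(G)\|\ge\kappa/2$ for some $G\in\mathcal F$.

*Proof.* Drop the subscripts $t,k$. Let $\nu=\max_G\|f^G(m^G)\|$, and let $\gamma=|D^G(u,i)|$ be the largest absolute entry among all the matrices $D^G$. We may assume $\gamma>0$. Let $k$ link to $j$ in this network $G$. Only $z_k$ and $z_j$ are read and written. Hence $i$ is reachable from $k$ (possibly $i=k$), and $u$ belongs to $\{k,j\}$ or links to one of these pages.

We may assume that $i$ has depth at most one. Indeed, otherwise $i=k$ has depth two, so no page links to $k$, and $u$ equals $j$ or links to $j$. Whenever $k$ is not on a cycle, $\partial z_j/\partial x_k=0$ and $\partial z_k/\partial x_k=1/R_G(k,k)$. So $D^G(u,k)$ is determined by the links of $k$ and $u$. Replace $G$ by the network in which $j$ keeps its link and all other pages link to $j$. The entry is unchanged, and $k$ now has depth one.

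Let $W$ be the smallest closed set containing $k$ and $u$. It has at most five pages. Form $G_0$ by keeping the links of $W$, joining two outside pages in a cycle, and linking the remaining outside pages to that cycle. Let $v$ be one of these remaining pages. Form $G_1$ by redirecting $v$ to $i$, and $G_2$ by redirecting $v$ to the successor $i'$ of $i$. All three networks belong to $\mathcal F$.

Let $y_a$ be the restriction of $x^*(G_a)$ to $W$, and let $B_W$ be the common principal submatrix of $B$ on $W$. Since $x_v^*=1-\alpha$,
$$B_W(y_1-y_0)=\kappa e_i,\qquad B_W(y_2-y_0)=\kappa e_{i'}.$$
Also $B_We_i=e_i-\alpha e_{i'}$, so
$$y_1-\alpha y_2-(1-\alpha)y_0=\kappa e_i.\tag{4}$$

By (L), the $u$-th entry of the increment is the same affine function $\varphi$ of $x_W$ in $G,G_0,G_1,G_2$. Its gradient has norm at most $\sqrt5\gamma$, so $|\varphi(y_a)|\le\nu+\sqrt5\gamma\kappa/10$. The coefficients on the left of (4) sum to zero, and their absolute values sum to two. Therefore
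$$\kappa\gamma\le2\nu+\tfrac{\sqrt5}{5}\kappa\gamma.$$
This gives $\gamma\le4\nu/\kappa$, and (3) follows because the matrices are $8\times8$.

For the last claim, take any pair $G_0,G_1$ of the above form. The initial estimate of page $i$ is the same in both. Its PageRank values differ by $\kappa B_W^{-1}(i,i)\ge\kappa$. ∎

Combining Propositions 1 and 2 gives the first main result.

**Proposition 3.** Let $N\ge16$, $T\ge1$ and $p_{t,k}\le1/16$ for all $t,k$. For every affine one-scalar algorithm there is a network, with one outgoing link per page and all $x_i^*\le8$, on which
$$\frac1N\,\mathbb E\|x_T-x^*\|^2\ge c\,\alpha^2(1-\alpha)^2\,\frac{N}{N+T}.$$
Here $c>0$ is an absolute constant.

*Proof.* First consider one block, and let $\tau$ be the expected number of activations in it. Define
$$\varepsilon^2=\sum_{G\in\mathcal F}\mathbb E\|x^G_T-x^*(G)\|^2,\qquad m_t^G=\mathbb Ex_t^G,$$
$$\nu_{t,k}=\max_G\|f^G_{t,k}(m_t^G)\|,\qquad\gamma_{t,k}=\max_G\|D^G_{t,k}\|.$$
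Pages outside the block have zero increment. Suppose, for a contradiction, that $3\varepsilon\sqrt{1+\tau}\le\kappa/128$. We show by backward induction that
$$\sum_{r\ge t}\sum_kp_{r,k}\gamma_{r,k}\le\tfrac14.\tag{5}$$

For $t=T$ the sum is empty. Assume (5) for $t+1$, so that (2) applies to $g_{r+1}$ for all $r\ge t$. In (1), keep the pairs with exactly one page in the block. The outside pages have total probability at least $1/2$. Using Jensen's inequality and summing over $G$, we get
$$\sum_{r\ge t}\sum_kp_{r,k}\nu_{r,k}^2\le8\varepsilon^2.$$
By the Cauchy–Schwarz inequality,
$$\sum_{r\ge t}\sum_kp_{r,k}\nu_{r,k}\le\sqrt{8\tau}\,\varepsilon\le\kappa/128.\tag{6}$$

Since $m_{r+1}^G-m_r^G=\sum_kp_{r,k}f^G_{r,k}(m_r^G)$, every $r\ge t$ satisfies
$$\|m_r^G-x^*(G)\|\le(1+\sqrt{8\tau})\varepsilon\le\kappa/128.\tag{7}$$
Hence (3) gives $\gamma_{r,k}\le32\nu_{r,k}/\kappa$ for $r\ge t$, and (6) gives (5).

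At $t=0$, inequality (7) contradicts the last claim of Proposition 2. So some $G\in\mathcal F$ has error at least
$$\frac{\kappa^2}{384^2\,7^8\,(1+\tau)}.\tag{8}$$

Now form $n=\lfloor(N-2)/8\rfloor\ge N/18$ disjoint blocks and put the remaining pages on a cycle. Choose each block's network to satisfy (8). The expected activation counts obey $\sum_b\tau_b\le T$, so convexity gives
$$\sum_b\frac1{1+\tau_b}\ge\frac{n^2}{n+T}\ge\frac{N^2}{324(N+T)}.$$
Finally, the PageRank values sum to $8$ in each block and equal $1$ on the extra cycle. ∎

**Remark 1.** The bound (8) assumes nothing about pages outside the block. If any eight pages use affine one-scalar rules, the worst-case error is $\Omega(1/T)$, however much the other pages store.

### C. Networks with prescribed local values

A nonlinear map can fix a few separated solutions and still be strong. We therefore need many solutions close together. The networks that produce them must not create values far from those already covered. Let
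$$\lambda=\alpha/4,\quad h=\lambda^\ell,\quad V=\{1\}\cup\{1\pm\lambda^a:1\le a\le\ell\},\quad\Gamma=\{\lambda,\dots,\lambda^s\}^5.$$

**Proposition 4.** Let $\ell\ge1$, $N\ge225(\ell+s)$, $v\in V^5$ and $\theta\in\Gamma$. There is a strongly connected network of $N$ pages, without self-links, such that:

1. every page has four outgoing links and at most five incoming links;
2. every $x_j^*$ is within $h$ of $V$;
3. some page and its four outgoing neighbours have the PageRank values $v+h\theta$.

*Proof.* Call $u_j=x_j^*-1$ the *deviation* of page $j$, and let $d_j$ be its in-degree. When all out-degrees are four, the PageRank equation reads
$$u_j=\lambda\Big(d_j-4+\sum_{k\to j}u_k\Big).\tag{9}$$
By uniqueness, it suffices to build the network together with a solution of (9).

*The core.* Take pages $w_0,\dots,w_4$ with deviations $(v_i-1)+h\theta_i$. Each deviation consists of one or two terms $\sigma\lambda^a$ with $\sigma=\pm1$, and at most one of them has $a=1$.

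- For a term with $a=1$, prescribe in-degree $4+\sigma$ for $w_i$.
- For a term with $a\ge2$, add a path of $a-1$ new pages leading into $w_i$, with deviations $\sigma\lambda,\dots,\sigma\lambda^{a-1}$. Prescribe in-degree $4+\sigma$ for its first page.

All other prescribed in-degrees are four. Add a mirror copy of this structure, with deviations negated and each prescribed in-degree $d$ replaced by $8-d$. Let both $w_0$ and its mirror link to $w_1,\dots,w_4$, where their contributions cancel.

No prescribed in-degree is exceeded. Equation (9) will hold on the core once the missing incoming links are supplied by pages of deviation zero. Properties 2 and 3 hold on the core by construction.

*Completing the degrees.* A page and its mirror lack equally many outgoing links, so the missing outgoing links form some number $M$ of mirror pairs. The prescribed in-degrees average four, so exactly $2M$ incoming links are missing.

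For each pair, add a complete directed graph on five new pages of deviation zero. Delete two of its links into one page $q$, and point the mirror pair at $q$ instead. Use the two freed outgoing links to supply two missing incoming links of the core. Equation (9) holds on the new pages because the mirror pair cancels.

The core has at most $20(\ell+s)$ pages and $M\le40(\ell+s)$. Thus at most $220(\ell+s)$ pages have been used. Arrange the remaining pages, at least five, in a ring in which each links to the next four. Their deviation is zero.

*Connecting the network.* Each five-page group, and the ring, has an internal link whose removal leaves that group strongly connected. Choose one per group and permute their heads cyclically. This preserves (9) and makes the union of the groups strongly connected. The core is acyclic, so following links forwards or backwards from a core page leads to a group. Hence the whole network is strongly connected. ∎

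### D. Nonlinear updates

We first derive an interpolation estimate. There are constants $\eta\in(0,1/10]$ and $C_0\ge1$, depending only on $\alpha$ and $s$, with the following property. Let $f:\mathbb R^5\to\mathbb R^5$ be $C^s$, with derivatives of order $s$ bounded by $L$. Suppose that for each $\theta\in\Gamma$ we have $\|f\|\le\nu$ at some point within $3\eta h$ of $v+h\theta$. Then, on the cube $Q_v=v+[-2h,2h]^5$,
$$\|f\|/h+\|Df\|\le C_0\big(\nu/h+Lh^{s-1}\big).\tag{10}$$

To see this, write $f(v+h\xi)$ as a Taylor polynomial $P(\xi)$ of degree below $s$, plus a remainder whose $C^1$ norm on $[-2,2]^5$ is $O(Lh^s)$. A polynomial of degree below $s$ that vanishes on the grid $\Gamma$ is zero. By equivalence of norms, some $K=K(\alpha,s)$ satisfies
$$\|P\|_{C^1}\le K\max_\Gamma\|P\|\le K\big(\nu+O(Lh^s)+3\eta\|P\|_{C^1}\big).$$
Taking $\eta=\min\{1/10,1/(6K)\}$ proves (10).

**Proposition 5.** There are constants $c,C>0$, depending only on $\alpha$ and $s\ge2$, such that the following holds for $T\ge1$, $L\ge0$ and $N\ge C\log(2+LT)$. For every direct, non-folding, $(s,L)$-smooth one-scalar algorithm with uniform sampling, there is a strongly connected network with four outgoing links per page on which
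$$\mathbb E\|x_T-x^*\|^2\ge\frac{c}{N^{16}\,T\,(1+LT)^{2/(s-1)}}.$$

*Proof.* Let $\ell$ be the least positive integer for which $h=\lambda^\ell$ satisfies $C_0LTh^{s-1}\le\eta/2$. Then $h\ge c'(1+LT)^{-1/(s-1)}$ for some $c'=c'(\alpha,s)>0$. For a suitable $C$ we also have $N\ge225(\ell+s)$.

For each page $k$, each set $\mathcal N_k$ of four other pages, each $v\in V^5$ and each $\theta\in\Gamma$, relabel the network of Proposition 4 so that page $k$ has these links and $x^*_{S_k}=v+h\theta$. These networks form a family $\mathcal G$ with $|\mathcal G|\le N^{15}$. By the degree bounds, each $S_k$ meets at most $30$ of the sets $S_{k'}$. So it is disjoint from at least $N/2$ of them.

Let $\mu_r$ be the maximum of $\|f\|/h+\|Df\|$ over all cubes $Q_v$ and all increments $f$ (update map minus identity) used at step $r$ in these networks. For $G\in\mathcal G$, let $\mathcal B(\rho)$ be the closed ball of radius $\rho h$ about $x^*(G)$. By property 2 of Proposition 4, on $\mathcal B(1)$ every $f_{r,k}$ is $\mu_r$-Lipschitz and has norm at most $\mu_rh$.

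Let $\varepsilon^2$ be the sum of the mean square errors over $\mathcal G$. Suppose, for a contradiction, that
$$8C_0\sqrt{NT}\,\varepsilon\le\eta h.\tag{11}$$
We prove $\sum_{r\ge t}\mu_r\le\eta$ by backward induction. The sum is empty for $t=T$. Assume the claim for $t+1$.

*Step 1: the state was already near the solution.* Let $r>t$ and $y=x+f_{r,k}(x)\in\mathcal B(2\eta)$. The map $x'\mapsto y-f_{r,k}(x')$ is a contraction from $\mathcal B(1)$ into $\mathcal B(3\eta)$. So $y$ has exactly one preimage in $\mathcal B(1)$, and it lies in the interior. The full preimage is connected, so it consists of this point alone. Hence $\|x-y\|\le\mu_rh$.

It follows that $x_T\in\mathcal B(\eta)$ forces $x_{r+1}\in\mathcal B(2\eta)$ for all $r\ge t$. By Markov's inequality and (11),
$$\Pr\big[x_{r+1}\notin\mathcal B(2\eta)\big]\le\frac1{64N}.$$
Let $E_r$ be the event that all $N$ possible successors $x_r^{(k)}$ lie in $\mathcal B(2\eta)$. Each is chosen with probability $1/N$, so $\Pr[E_r]\ge1/2$ for $r\ge t$.

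If $S_k$ and $S_{k'}$ are disjoint, every coordinate of $x_r$ is unchanged in $x_r^{(k)}$ or in $x_r^{(k')}$. Thus $E_r$ implies $x_r\in\mathcal B(2\sqrt2\eta)\subset\mathcal B(3\eta)$.

*Step 2: the increments are small near the solution.* For $r\ge t$, trajectories started in $\mathcal B(2\eta)$ at time $r+1$ stay in $\mathcal B(3\eta)$. So on $E_r$, inequality (2) applies to any two successors. When $S_k$ and $S_{k'}$ are disjoint, it gives
$$\big\|g_{r+1}(x_r^{(k)})-g_{r+1}(x_r^{(k')})\big\|\ge\tfrac12\|f_{r,k}(x_r)\|.$$

Define $\nu_r=\max_{G,k}\min_{x\in\mathcal B(3\eta)}\|f^G_{r,k}(x)\|$. Sum (1) over $\mathcal G$. For each $r\ge t$, keep only the maximizing $G$ and $k$, paired with the at least $N/2$ pages $k'$ as above. This yields
$$\varepsilon^2\ge\sum_{r\ge t}\frac12\cdot\frac N2\cdot\frac1{N^2}\cdot\frac{\nu_r^2}4=\frac1{16N}\sum_{r\ge t}\nu_r^2.$$
Hence $\sum_{r\ge t}\nu_r\le4\sqrt{NT}\,\varepsilon$.

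*Step 3: the updates are weak.* By the choice of $\mathcal G$, the hypothesis of (10) holds with $\nu=\nu_r$ for every increment at step $r$ and every $v$. Therefore
$$\sum_{r\ge t}\mu_r\le\frac{4C_0\sqrt{NT}\,\varepsilon}{h}+C_0LTh^{s-1}\le\eta,$$
which completes the induction.

The initial state is deterministic, so Step 1 with $t=0$ shows that $x_0\in\mathcal B(3\eta)$ for every $G\in\mathcal G$. The initial value of page $k$ is fixed by its own links. Yet $\mathcal G$ contains two networks in which these links agree and $x_k^*$ differs by $\lambda\ge h>6\eta h$. So (11) is false. Dividing the resulting bound on $\varepsilon^2$ by $|\mathcal G|$ finishes the proof. ∎

**Remark 2.** With $L=0$, Proposition 5 gives error $\Omega(1/T)$ for direct affine algorithms on strongly connected networks of constant size. For this class, the obstacle is therefore not caused by the disconnected networks of Proposition 3.

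## III. Illustrative Examples

### A. An affine algorithm attaining the bound

We use the weighted norm $\|d\|_*^2=\sum_id_i^2/x_i^*$. Since $x_i^*\le8$ in Proposition 3, that lower bound holds in this norm too. The matching method is the usual SA scheme [9] with its usual analysis. We include it to confirm tightness. Let $\beta=1-\sqrt\alpha$.

> **Algorithm 1: One-scalar SA**
>
> *Initialization:* $x_0=0$.
>
> *Iterations:* For $t=0,\dots,T-1$, draw $k$ uniformly and set
> $$x_{t+1}=x_t+\omega_t\big((1-\alpha)e_k-x_{t,k}Be_k\big),\qquad\omega_t=\frac{2\beta}{16+\beta^2t/N}.$$
> *Return:* $x_T$.

**Proposition 6.** On every network, Algorithm 1 satisfies
$$\frac1N\,\mathbb E\|x_T-x^*\|_*^2\le\frac{72N}{16N+\beta^2T}.$$

*Proof.* Since $\alpha Ax^*\le x^*$, the Cauchy–Schwarz inequality gives $(\alpha Ad)_i^2\le x_i^*\sum_j\alpha A_{i,j}d_j^2/x_j^*$. Hence $\|\alpha Ad\|_*\le\sqrt\alpha\,\|d\|_*$. It follows that $\langle d,Bd\rangle_*\ge\beta\|d\|_*^2$ and $\|Bd\|_*\le2\|d\|_*$.

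Let $d=x_t-x^*$. The vector multiplying $\omega_t$ has conditional mean $-Bd/N$. Its squared norm is at most
$$\frac{(1-\alpha+2|x_{t,k}|)^2}{x_k^*}\le18x_k^*+\frac{8d_k^2}{x_k^*}.$$
Put $a_t=\mathbb E\|x_t-x^*\|_*^2/N$, $n_t=t+16N/\beta^2$ and $H=72N/\beta^2$. Using $\omega_t\le\beta/8$, we obtain
$$a_{t+1}\le\Big(1-\frac{\beta\omega_t}N\Big)a_t+\frac{18\omega_t^2}N=\Big(1-\frac2{n_t}\Big)a_t+\frac H{n_t^2}.$$
As $a_0=1\le H/n_0$, induction gives $a_t\le H/n_t$. ∎

### B. A smooth algorithm that folds

PageRank values are positive, so the sign of the stored number can serve as a flag.

**Proposition 7.** For every $s\ge2$ there is a direct $(s,L)$-smooth one-scalar algorithm, with $L$ depending only on $\alpha$ and $s$, such that under uniform sampling every network without self-links satisfies
$$\mathbb E\|x_T-x^*\|^2\le N^2\alpha^{2m}+18N^5me^{-m},\qquad m=\big\lfloor\sqrt{T/2}\,/N\big\rfloor.$$

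*Proof.* Fix a $C^\infty$ function $\phi$ equal to $\max(-z,0)$ for $|z|\ge1-\alpha$. On this range $z+2\phi(z)=|z|$. Start all pages at $1-\alpha$ and perform $m$ sweeps over $j=1,\dots,N$. For each $j$, run two stages of $Nm$ steps each:

1. Page $j$, when activated, sets $x_j$ to $1-\alpha$. Any other activated page $k$ replaces $x_k$ by $-x_k-2\phi(x_k)$.
2. An activated page $k\ne j$ adds $\alpha A_{j,k}\phi(x_k)$ to $x_j$ and replaces $x_k$ by $x_k+2\phi(x_k)$. Page $j$ does nothing.

Any remaining steps are idle. Every written value passes through a smooth saturation that is the identity on $[-N,N]$ and is bounded by $N+1$ in absolute value. The saturation can be chosen with derivatives bounded independently of $N$, which gives the claim about $L$.

Suppose every page is activated in every stage. Then $1-\alpha\le|x_k|\le x_k^*$ throughout, and repeated activations within a stage have no effect. The two stages perform exactly the Gauss–Seidel update of $x_j$. By monotonicity, after $m$ sweeps
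$$(1-\alpha)\sum_{i\le m}\alpha^iA^i\mathbf 1\le x\le x^*,$$
so $\|x-x^*\|\le N\alpha^m$.

Some page misses some stage with probability at most $2N^2me^{-m}$. In that case the squared error is at most $9N^3$. ∎

For $N=O(\log T)$ this error is eventually smaller than every power of $1/T$. So Proposition 5 is false without the non-folding assumption.

## IV. Discussions

Among affine algorithms, the two scalars of [1] are the least storage that allows exponential convergence. Removing one brings the error back to the SA rate. Direct non-folding algorithms with fixed bounds on derivatives of every order $s\ge2$ cannot improve the exponent of that rate.

Several questions remain open: 1) whether the exponent $(s+1)/(s-1)$ is sharp for finite $s$; 2) whether Proposition 5 extends to general smooth output maps; 3) the best rate for smooth maps that fold; 4) the sharp dependence on $\alpha$ in Proposition 3 and on $N$ in Proposition 5, which we have not tried to optimize.

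## V. Appendix – Finitely many update maps

One might try to replace the residual by comparisons, flags or counters that select among a fixed list of formulas. We show that the stored values then cannot converge on every network, even if the selection uses the whole network and the whole history. By contrast, on the networks below, the algorithm of [1] uses a single linear map acting on two scalars per page.

**Proposition 8.** Let $\mathcal P$ be a finite set of polynomial maps $\mathbb R^2\to\mathbb R^2$, and let $Z\subset\mathbb R$ be finite. There is a network with one outgoing link per page and the following property. If $x_0\in Z^N$, and each step applies some $P\in\mathcal P$ to the pair $(x_k,x_j)$ of some link $k\to j$, then $x_t$ does not converge to $x^*$.

*Proof.* Take a cycle of length $n\ge3$ with consecutive pages $i^-,i,i^+$. Attach paths of $a_1,a_2,a_3\ge1$ pages leading into $i$, $i^-$ and $i^+$, respectively. Their last pages have PageRank $q_b=1-\alpha^{a_b}$, for $b=1,2,3$. As $n\to\infty$,
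$$x^*_{i^-}\to1+\alpha q_2,\qquad x^*_i\to1+\alpha q_1+\alpha^2q_2,\qquad x^*_{i^+}\to1+\alpha q_3+\alpha^2q_1+\alpha^3q_2.$$

Let $Q(w)$ be the product of $\|P(w)-w\|^2$ over the non-identity maps in $\mathcal P$. It is a nonzero polynomial. Three links touch page $i$. For each of them, the limiting pair of values is an affine function of $(q_1,q_2,q_3)$ that maps onto $\mathbb R^2$. So the product of $Q$ over these three pairs is a nonzero polynomial in $(q_1,q_2,q_3)$.

This polynomial cannot vanish on a product of three infinite sets. We may therefore fix $a_1,a_2,a_3$ so that, for all large $n$, no non-identity map in $\mathcal P$ fixes the PageRank pair of a link touching $i$.

Suppose $x_t\to x^*$. By continuity, non-identity maps are applied to these three links only finitely often. Hence $x_{t,i}=x_i^*$ exactly for some finite $t$. Solving around the cycle gives
$$x_i^*=1-q_3+\frac{\rho}{1-\alpha^n},\qquad\rho=\alpha q_1+\alpha^2q_2+q_3>0.$$

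Let $\Lambda$ be the subring of $\mathbb R$ generated by $Z$, the coefficients of the maps in $\mathcal P$, and $\alpha,1/\alpha,1/\rho$. It does not depend on $n$, and it contains every stored value. So $1-\alpha^n$ is invertible in $\Lambda$.

A field that is finitely generated as a ring is finite [10, Ch. 7, Ex. 6]. Thus the quotient of $\Lambda$ by a maximal ideal is a finite field $\mathbb F$, in which the unit $\alpha$ is nonzero. Choose $n$ to be a large multiple of $|\mathbb F|-1$. Then $1-\alpha^n$ vanishes in $\mathbb F$ and cannot be invertible in $\Lambda$, a contradiction. ∎
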